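# List-decoding capacity of wire-tap networks with vanishing leakage, and the cost of perfect secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal secure coset coding schemes that list-decode rank errors are known, but their largest possible message size had not been determined. We study this problem for $n$ packets of length $m$ over any finite field, with $e$ errors, $t$ wire-tapped links and no erasures. All parameters grow proportionally, and lists have polynomial size. If the leakage is required to vanish, we prove that the capacity is $(m-e)(n-e-t)$ symbols, up to $o(n^2)$, whenever both factors are nonnegative. If the leakage must be zero and $2e+t\le\min\{m,n\}$, we prove that the capacity is $(m-e)(n-e)-t\max\{m,n\}$. This converse holds for arbitrary randomized encoders and is attained by nested linear code pairs. For larger $2e+t$, we obtain the zero-leakage capacity of two standard classes of schemes, and only bounds in general. These bounds show that perfect secrecy strictly reduces the capacity whenever the fractions of errors and of wire-tapped links and the first capacity are all positive. For instance, if $m=n=3e=3t$, nonlinear schemes with exponentially small leakage achieve twice the rate of any perfectly secure scheme. Our achievability results are existential.

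## I. Introduction

Secure network coding was introduced in [3]. Silva and Kschischang [4] showed that an outer code can provide secrecy and error correction universally, that is, for every linear network code. If the source sends $n$ packets of length $m\ge n$, and an adversary corrupts $e$ links and observes $t$ links, then exactly $m(n-2e-t)$ secret symbols can be decoded uniquely.

The leakage of linear outer codes was later described by relative generalized rank weights in [5]. Martínez-Peñas and Matsumoto [1], [2] extended this description to codes that are linear only over the field of the network. A Singleton bound for such code pairs, sharp for all $m$ and $n$, appears in [6].

A main application in [1] was list decoding. Starting from the codes in [7], its authors built perfectly secure schemes whose message size approaches $m(n-e-t)$ when $m/n$ is large. They discuss the near optimality of this construction in [2, Subsection V-C], without determining the optimum. Without secrecy, the list-decoding capacity is $(m-e)(n-e)$ symbols [8], [9].

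The difficulty in combining the two requirements is that the sink lists messages, and each message has many encodings. The error balls around these encodings may overlap heavily. Hence the randomness spent on secrecy cannot simply be subtracted from the sphere-packing bound. We show that this subtraction is false if any vanishing leakage is allowed, and that it is correct under perfect secrecy when $2e+t\le\min\{m,n\}$. For $m\ge n\ge 2e+t$, the optimal numbers of secret symbols are as follows, up to $o(n^2)$.

| Decoding | Leakage | Secret symbols | Source |
|---|---|---|---|
| Unique | Zero | $m(n-2e-t)$ | [4] |
| List | Zero | $(m-e)(n-e-t)-et$ | Theorems 1 and 3 |
| List | Vanishing | $(m-e)(n-e-t)$ | Theorems 4 and 5 |

Section II fixes the model. In Section III, we introduce collision profiles, which apply to nonlinear schemes, and relate them to leakage and to list sizes. In Section IV, we deduce the upper bounds under perfect secrecy, and a lower bound on the relative dimension/rank support profile of list-decodable linear pairs. In Section V, we give matching schemes for $2e+t\le\min\{m,n\}$. For a wide range of list sizes, they determine the optimal number of messages up to an absolute constant factor. Section VI treats vanishing leakage, and Section VII collects the capacities. Section VIII compares our results with earlier ones.

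We do not determine the perfect secrecy capacity of unrestricted schemes when $2e+t>\min\{m,n\}$ in general. Remark 2 describes the remaining gap.

## II. List-decodable coding schemes for universal security

### A. Notation

We write $\mathbb F_q^{m\times n}$ for the $m\times n$ matrices over the field with $q$ elements, and $\langle C,D\rangle=\mathrm{Trace}(CD^T)$. Duals of matrix codes are taken for this product, and $d_R$ denotes minimum rank distance. Entropies are in base $q$. As in [1], the rank support space of a subspace $\mathcal L\subseteq\mathbb F_q^n$ is
$$\mathcal V_{\mathcal L}=\{V\in\mathbb F_q^{m\times n}\mid \mathrm{Row}(V)\subseteq\mathcal L\}.$$
It has dimension $m\dim\mathcal L$, and $\mathcal V_{\mathcal L}+\mathcal V_{\mathcal L'}=\mathcal V_{\mathcal L+\mathcal L'}$.

We use three standard estimates. The constant $4$ comes from $\prod_{i\ge1}(1-q^{-i})>1/4$.

**(E1)** The Gaussian binomial coefficients satisfy $q^{j(n-j)}\le{n\brack j}\le4q^{j(n-j)}$.

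**(E2)** For $e\le\min\{m,n\}$, a rank ball of radius $e$ has at most ${n\brack e}q^{me}\le4q^{e(m+n-e)}$ elements. At least $q^{e(m+n-e)}/4$ matrices have rank exactly $e$.

**(E3)** A fixed $r$-dimensional subspace of $\mathbb F_q^n$ lies in a uniformly random subspace of codimension $t$ with probability at most $q^{-rt}$. The probability is zero if $r>n-t$. The same holds if the first subspace is random and the second is fixed.

### B. Network model

The source sends $C\in\mathbb F_q^{m\times n}$, whose columns are the packets. A sink receives $CA^T+E$, where $\mathrm{Rk}(E)\le e$ and $E$ may depend on $C$. We assume throughout that the sink knows the transfer matrix $A$ and that there are no erasures, that is, $\mathrm{Rk}(A)=n$. After multiplying by a right inverse of $A^T$, we may take the received matrix to be $Y=C+E$.

An adversary on $t$ links observes $CB^T$, for an arbitrary $B\in\mathbb F_q^{t\times n}$ chosen independently of the transmission.

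### C. Coding schemes

**Definition 1 (Schemes).** A *scheme* consists of a finite message set $\mathcal S$ and, for each $x\in\mathcal S$, a distribution $P_x$ on $\mathbb F_q^{m\times n}$ from which the encoding of $x$ is drawn. We denote the support of $P_x$ by $\mathcal C_x$. The *information parameter* is $\ell=\log_q|\mathcal S|$.

It is a *coset coding scheme* if the sets $\mathcal C_x$ are disjoint and each $P_x$ is uniform. It is *linear* if moreover these sets are the cosets of a linear code $\mathcal C_2$ in a linear code $\mathcal C_1$.

**Definition 2 (List decodability).** A scheme is *$(e,L)$-list-decodable* if every rank ball of radius $e$ meets $\mathcal C_x$ for at most $L$ messages $x$.

**Definition 3 (Leakage).** For a uniform message $x$ with encoding $C$, the *leakage* is
$$\Lambda_t=\max_{B\in\mathbb F_q^{t\times n}}I(x;CB^T).$$
The scheme is *perfectly $t$-secure* if $\Lambda_t=0$. It has *uniform views* if $CB^T$ is uniformly distributed for every message and every $B$ of rank $t$.

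For linear schemes, [1, Proposition 4 and Theorem 3] give
$$I(x;CB^T)=\dim(\mathcal C_1B^T)-\dim(\mathcal C_2B^T),\qquad \Lambda_t=K_{M,t}(\mathcal C_2^\perp,\mathcal C_1^\perp).\tag{1}$$
Here $K_{M,t}(\mathcal C_2^\perp,\mathcal C_1^\perp)$ is the relative dimension/rank support profile (RDRP). It is the maximum of $\dim(\mathcal C_2^\perp\cap\mathcal V_{\mathcal L})-\dim(\mathcal C_1^\perp\cap\mathcal V_{\mathcal L})$ over $\dim\mathcal L\le t$.

Throughout the paper we write
$$\kappa=\kappa(m,n,e,t)=(m-e)(n-e)-t\max\{m,n\}.$$

The next lemma is the usual character description of designs, as in [10].

**Lemma 1 (Transposition).** *Let $t\le\min\{m,n\}$. Transposing all matrices of a scheme preserves list decodability, perfect $t$-security and uniform views. If $\mathcal G$ is a linear code whose dual has no nonzero matrix of rank at most $t$, then any family of cosets of $\mathcal G$ has uniform views.*

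*Proof.* Transposition preserves ranks, hence list decodability. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and put $\widehat P_x(D)=\sum_CP_x(C)\chi(\langle C,D\rangle)$. Since $\langle CB^T,U\rangle=\langle C,UB\rangle$, the Fourier coefficients of the distribution of $CB^T$ given $x$ are the numbers $\widehat P_x(UB)$, for $U\in\mathbb F_q^{m\times t}$.

The products $UB$ are exactly the matrices of rank at most $t$. Thus perfect security means that $\widehat P_x(D)$ does not depend on $x$ when $\mathrm{Rk}(D)\le t$. Uniform views means that $\widehat P_x(D)=0$ when $1\le\mathrm{Rk}(D)\le t$. Both conditions are invariant under transposition. Finally, the Fourier transform of the uniform distribution on a coset of $\mathcal G$ vanishes outside $\mathcal G^\perp$. ∎

## III. Collision profiles of coding schemes

For linear schemes, (1) compares the sizes of two projections. For general schemes we compare two collision probabilities instead. Let $P=|\mathcal S|^{-1}\sum_xP_x$.

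**Definition 4 (Collision profiles).** For a subspace $\mathcal L\subseteq\mathbb F_q^n$, let
$$u(\mathcal L)=\frac1{|\mathcal S|}\sum_x\sum_ZP_x(Z)^2,\qquad v(\mathcal L)=\sum_ZP(Z)^2,$$
where $Z$ runs over the cosets of $\mathcal V_{\mathcal L}$. Let $u_j$ and $v_j$ be their averages over all $\mathcal L$ of dimension $j$, and let
$$\Gamma_t=\max\{u(\mathcal L)/v(\mathcal L)\mid\dim\mathcal L\ge n-t\}.$$

Thus $u(\mathcal L)$ is the probability that $C-C'\in\mathcal V_{\mathcal L}$ for two independent encodings of the same uniform message. The number $v(\mathcal L)$ is the same probability for encodings of two independent uniform messages.

**Proposition 1 (Monotonicity).** *For $0\le j\le k\le n$, we have $u_j\le u_k$ and $v_k\le q^{m(k-j)}v_j$.*

*Proof.* Let $\mathcal L\subseteq\mathcal L'$ have dimensions $j$ and $k$. Each coset of $\mathcal V_{\mathcal L'}$ is a union of $q^{m(k-j)}$ cosets of $\mathcal V_{\mathcal L}$. Hence $u(\mathcal L)\le u(\mathcal L')$, and the Cauchy–Schwarz inequality gives $v(\mathcal L')\le q^{m(k-j)}v(\mathcal L)$. Now average over all such pairs. ∎

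**Proposition 2 (Collisions and leakage).**

1. *A perfectly $t$-secure scheme has $\Gamma_t=1$.*
2. *A linear scheme has $\Gamma_t=q^{\Lambda_t}$.*
3. *Every scheme has $\Gamma_t\le1+2\Lambda_tq^{mt}\ln q$.*

*Proof.* The spaces $\mathcal V_{\mathcal L}$ with $\dim\mathcal L\ge n-t$ are exactly the kernels of the maps $C\mapsto CB^T$ with $B\in\mathbb F_q^{t\times n}$. Their cosets therefore correspond to the possible observations of the adversary.

Under perfect security, $P_x(Z)=P(Z)$ for all such cosets, which proves item 1. For a linear scheme, $u(\mathcal L)=q^{-\dim(\mathcal C_2B^T)}$ and $v(\mathcal L)=q^{-\dim(\mathcal C_1B^T)}$, so item 2 follows from (1). In general, Pinsker's inequality gives
$$u(\mathcal L)-v(\mathcal L)=\frac1{|\mathcal S|}\sum_x\sum_Z\big(P_x(Z)-P(Z)\big)^2\le2\Lambda_t\ln q.$$
There are at most $q^{mt}$ cosets, so $v(\mathcal L)\ge q^{-mt}$. Item 3 follows. ∎

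The next result is the main step in our converses. We add an error with a random rank support and compare the collision probabilities of two received matrices. If the two error supports together span at least $n-t$ dimensions, secrecy applies directly. If they span fewer, monotonicity reduces to dimension $n-t$. No assumption on the distances inside $\mathcal C_x$ is needed.

**Proposition 3 (Collisions and list sizes).** *Let $m\ge n\ge e+t$, $k=n-t$ and $i=\min\{e,k-e\}$. Every $(e,L)$-list-decodable scheme satisfies*
$$|\mathcal S|\le12\,\Gamma_tL\,q^{m(k-e)-i(n-i)},\tag{2}$$
$$|\mathcal S|\le\Gamma_tL\big(1+11\,v_k\,q^{(m-e)(n-e)}\big).\tag{3}$$

*Proof.* Choose a uniformly random subspace $\mathcal L$ of dimension $e$, and then a uniform $E\in\mathcal V_{\mathcal L}$, independently of $C$. Let $Q_x$ be the distribution of $C+E$ given $x$. Put
$$c_1=\frac1{|\mathcal S|}\sum_x\sum_YQ_x(Y)^2,\qquad c_2=\sum_Y\Big(\frac1{|\mathcal S|}\sum_xQ_x(Y)\Big)^2.$$
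For each $Y$, at most $L$ of the numbers $Q_x(Y)$ are nonzero. By the Cauchy–Schwarz inequality,
$$|\mathcal S|\le L\,c_1/c_2.\tag{4}$$

Let $(\mathcal L',E')$ be an independent copy of $(\mathcal L,E)$. Given the two subspaces, $E'-E$ is uniform on $\mathcal V_{\mathcal L+\mathcal L'}$. Therefore
$$\Pr[C+E=C'+E'\mid\mathcal L,\mathcal L']=q^{-m\dim(\mathcal L+\mathcal L')}\Pr[C-C'\in\mathcal V_{\mathcal L+\mathcal L'}].$$
Given its dimension, $\mathcal L+\mathcal L'$ is uniformly distributed, by symmetry. For $0\le j\le\min\{e,n-e\}$, exactly $q^{j^2}{e\brack j}{n-e\brack j}$ choices of $\mathcal L'$ give $\dim(\mathcal L+\mathcal L')=e+j$ [18, Section 9.3]. Hence
$$c_1=\sum_jw_ju_{e+j},\qquad c_2=\sum_jw_jv_{e+j},\qquad w_j=q^{j^2-m(e+j)}\frac{{e\brack j}{n-e\brack j}}{{n\brack e}}.$$

By (E1), we have $w_0\le q^{-e(m+n-e)}$ and
$$w_0\,q^{-j(m-n+j)}\le w_j\le16\,w_0\,q^{-j(m-n+j)}.\tag{5}$$
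Since $m\ge n$, it follows that $\sum_jw_j\le w_0\big(1+16\sum_{j\ge1}2^{-j^2}\big)\le11w_0$.

If $e+j\ge k$, then $u_{e+j}\le\Gamma_tv_{e+j}$. If $e+j<k$, then $u_{e+j}\le u_k\le\Gamma_tv_k$ by Proposition 1. Thus $c_1\le\Gamma_t(c_2+11w_0v_k)$, and (4) becomes
$$|\mathcal S|\le\Gamma_tL\,(1+11\,w_0v_k/c_2).\tag{6}$$

Any distribution on $\mathbb F_q^{m\times n}$ has collision probability at least $q^{-mn}$. Substituting $c_2\ge q^{-mn}$ in (6) proves (3).

For (2), keep only the term $j=i$ of $c_2$. Since $e+i\le k$, Proposition 1 and (5) give
$$c_2\ge w_iv_{e+i}\ge w_0v_k\,q^{-i(m-n+i)-m(k-e-i)}.$$
The number $i(m-n+i)+m(k-e-i)$ is nonnegative and equals $m(k-e)-i(n-i)$. So (2) follows from (6). ∎

## IV. Upper bounds for perfectly secure and linear schemes

### A. Arbitrary perfectly secure schemes

**Theorem 1 (Converse under perfect secrecy).** *Let $e+t\le\min\{m,n\}$. Every $(e,L)$-list-decodable and perfectly $t$-secure scheme satisfies*
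$$|\mathcal S|\le\begin{cases}12L\,q^{\kappa}&\text{if }2e+t\le\min\{m,n\},\\ 12L\,q^{(m-e-t)(n-e-t)}&\text{if }2e+t\ge\min\{m,n\}.\end{cases}$$

*Proof.* The statement is symmetric in $m$ and $n$, so by Lemma 1 we may assume $m\ge n$. Apply (2) with $\Gamma_t=1$. In the first case $i=e$, and the exponent is $m(n-t-e)-e(n-e)=\kappa$. In the second case $i=n-t-e$, and the exponent is $(n-t-e)(m-t-e)$. ∎

We next show that $\kappa$ remains the right exponent for larger $2e+t$ in two classes of schemes. The first contains all linear pairs with $d_R(\mathcal C_2^\perp)>t$, including those of [1, Section V]. The second consists of the schemes in which the sink can list the transmitted matrix itself.

**Theorem 2 (Larger numbers of errors).** *Let $e+t\le\min\{m,n\}$, and consider an $(e,L)$-list-decodable and perfectly $t$-secure scheme. Then*
$$|\mathcal S|\le L(1+11q^{\kappa})$$
*in each of the following cases:*

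1. *The scheme has uniform views.*
2. *The sets $\mathcal C_x$ are disjoint, and every ball of radius $e$ contains at most $L$ matrices of their union.*

*Without either assumption,*
$$|\mathcal S|\le L\big(1+11q^{(m-e)(n-e)-(e+1)t}\big).\tag{7}$$

*Proof.* By Lemma 1 we may assume $m\ge n$. Put $k=n-t$. In case 1 we have $v_k=q^{-mt}$, and (3) gives the bound.

For case 2, fix $C_0\in\bigcup_x\mathcal C_x$. Let $N_r$ be the number of matrices of this union at distance $r$ from $C_0$. By perfect security, every $\mathcal C_x$ meets $C_0+\mathcal V_{\mathcal L}$ for every $\mathcal L$ of dimension $k$. Choosing $\mathcal L$ at random and using (E3), we obtain for each $x$
$$1\le\sum_{C\in\mathcal C_x,\ \mathrm{Rk}(C-C_0)\le k}q^{-t\,\mathrm{Rk}(C-C_0)}.$$
Summing over the messages with no encoding within distance $e$ of $C_0$ gives
$$|\mathcal S|-L\le\sum_{r=e+1}^kN_rq^{-rt}.\tag{8}$$

Suppose that $D=C-C_0$ has rank $r>e$. There are ${r\brack e}q^{e(r-e)}\ge q^{2e(r-e)}$ decompositions $\mathrm{Row}(D)=\mathcal L_1\oplus\mathcal L_2$ with $\dim\mathcal L_2=e$. Projecting the rows of $D$ gives $D=D_1+D_2$, with row spaces $\mathcal L_1$ and $\mathcal L_2$. Different decompositions therefore give different matrices $Y=C_0+D_1$. Each such $Y$ is at distance $r-e$ from $C_0$ and at distance $e$ from $C$.

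Counting the pairs $(Y,C)$ with (E2) gives $N_rq^{2e(r-e)}\le4Lq^{(r-e)(m+n-r+e)}$, that is,
$$N_r\le4L\,q^{(m-e)(n-e)-(m-r)(n-r)}.$$
For $r=k-j$, we have $(m-r)(n-r)+rt=mt+j(m-k+j)$. Hence (8) is at most $4Lq^\kappa\sum_{j\ge0}q^{-j^2}\le7Lq^\kappa$.

To prove (7), we may assume $|\mathcal S|>L$. For any matrix $C_0$, some message $x$ then has all its encodings at distance at least $e+1$ from $C_0$. If $\dim\mathcal L=k$, then $P(C_0+\mathcal V_{\mathcal L})=P_x(C_0+\mathcal V_{\mathcal L})$. By (E3), the average of this quantity over $\mathcal L$ is at most $q^{-(e+1)t}$. Averaging over $C_0$ drawn from $P$ gives $v_k\le q^{-(e+1)t}$, and (3) applies. ∎

### B. Leakage above the bound

**Corollary 1 (Lower bounds on leakage).** *Let $m\ge n\ge2e+t$, and consider an $(e,L)$-list-decodable scheme.*

1. *If it is linear, then*
$$K_{M,t}(\mathcal C_2^\perp,\mathcal C_1^\perp)\ge\ell-(m-e)(n-e)+mt-\log_q(12L).$$
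2. *If $|\mathcal S|\ge24Lq^\kappa$, then $\Lambda_t\ge q^{-mt}/(2\ln q)$.*

*Proof.* By (2), $\Gamma_t\ge|\mathcal S|/(12Lq^\kappa)$. Apply items 2 and 3 of Proposition 2, together with (1). ∎

In this range, a linear scheme leaks essentially every symbol that it sends beyond $\kappa$. For nonlinear schemes, item 2 forces only an exponentially small leakage. Section VI shows that exponentially small leakage is indeed possible.

## V. Perfectly secure list-decodable coset coding schemes

Let $e+t\le\min\{m,n\}$. By the existence of linear maximum rank distance codes [10, Theorem 6.3], there is a linear code $\mathcal G\subseteq\mathbb F_q^{m\times n}$ of dimension $t\max\{m,n\}$ whose dual has no nonzero matrix of rank at most $t$. Put $\Omega=\mathbb F_q^{m\times n}/\mathcal G$.

By Lemma 1, any subset of $\Omega$ defines a coset coding scheme with uniform views, which is therefore perfectly $t$-secure. Let $\mathcal A_Y\subseteq\Omega$ be the set of cosets that meet the ball of radius $e$ around $Y$. By (E2),
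$$|\mathcal A_Y|/|\Omega|\le4q^{-\kappa},\qquad|\Omega|=q^{\kappa+e(m+n-e)}.\tag{9}$$

We state the usual random coding argument in a form that will also serve in Section VI.

**Lemma 2 (Random labelling).** *Let $\Omega$ and $\mathcal Y$ be finite sets, and let $J,L,N$ be positive integers. For $Y\in\mathcal Y$ and $1\le s\le N$, let $\mathcal A_{Y,s}\subseteq\Omega$ have at most $p|\Omega|$ elements. Suppose that*
$$J\le|\Omega|\qquad\text{and}\qquad3NJp\le L|\mathcal Y|^{-1/L}.$$
*Then there are injective maps $\varphi_1,\dots,\varphi_N:\{1,\dots,J\}\to\Omega$ such that, for every $Y$, fewer than $L$ values $x$ satisfy $\varphi_s(x)\in\mathcal A_{Y,s}$ for some $s$.*

*Proof.* Choose the injections uniformly and independently. Fix $Y$, distinct values $x_1,\dots,x_L$, and indices $s_1,\dots,s_L$. Sampling without replacement only decreases the probability of landing repeatedly in a given set. So $\varphi_{s_j}(x_j)\in\mathcal A_{Y,s_j}$ holds for all $j$ with probability at most $p^L$. Since $L!>(L/3)^L$, the probability of failure is at most
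$$|\mathcal Y|\frac{(NJp)^L}{L!}<|\mathcal Y|\Big(\frac{3NJp}L\Big)^L\le1.\qquad∎$$

**Theorem 3 (Achievability under perfect secrecy).** *Let $e+t\le\min\{m,n\}$.*

1. *For positive integers $L$ and $J\le\min\{|\Omega|,\,Lq^{\kappa-mn/L}/12\}$, there is an $(e,L)$-list-decodable coset coding scheme with $J$ messages and uniform views.*
2. *For every positive integer $h$ such that $\ell=\kappa-\lceil mn/h\rceil-3$ is positive, there is an $(e,q^h)$-list-decodable linear scheme with information parameter $\ell$ and uniform views.*

*Proof.* Item 1 is Lemma 2 with $N=1$, $\mathcal Y=\mathbb F_q^{m\times n}$ and $p=4q^{-\kappa}$.

For item 2 we use the argument of Zyablov and Pinsker [13]. Choose a uniformly random injective linear map $\psi:\mathbb F_q^\ell\to\Omega$. The images of $h+1$ linearly independent vectors form a uniform linearly independent tuple. Such tuples make up more than a quarter of $\Omega^{h+1}$. Hence the images all lie in a given $\mathcal A_Y$ with probability at most $4p^{h+1}$.

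Since $q^\ell p\le q^{-1-mn/h}$, the probability that this happens for some $Y$ and some independent tuple is at most
$$4q^{mn}(q^\ell p)^{h+1}\le4q^{-(h+1)-mn/h}<1.$$
Thus, for some $\psi$, every set $\psi^{-1}(\mathcal A_Y)$ spans at most $h$ dimensions and so has at most $q^h$ elements. Take $\mathcal C_2=\mathcal G$, and let $\mathcal C_1$ be the union of the cosets in the image of $\psi$. ∎

**Corollary 2 (Optimal number of messages).** *Let $2e+t\le\min\{m,n\}$ and $mn\log_2q\le L\le q^{e(m+n-e)}$. The largest number of messages of an $(e,L)$-list-decodable and perfectly $t$-secure scheme lies between $\lfloor Lq^\kappa/24\rfloor$ and $12Lq^\kappa$.*

*Proof.* We have $q^{-mn/L}\ge1/2$, and $Lq^\kappa\le|\Omega|$ by (9). Apply Theorems 1 and 3. ∎

**Remark 1.** Let $m\ge n$. An RDRP grows by at most $m$ at each step [1, Proposition 2]. So the pairs in item 2 of Theorem 3 have $K_{M,\mu}(\mathcal C_2^\perp,\mathcal C_1^\perp)\le m(\mu-t)$ for $\mu\ge t$. By Corollary 1, no linear pair with the same information parameter and list decodability improves on this by more than $\lceil mn/h\rceil+h+7$, for any $t\le\mu\le n-2e$.

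## VI. Optimal schemes with vanishing leakage

### A. Upper bound

**Theorem 4 (Converse with leakage).** *Let $e\le m$ and $e+t\le n$. Every $(e,L)$-list-decodable scheme satisfies*
$$\ell\le(m-e)(n-e-t)+\log_q(4L)+\Lambda_t.$$

*Proof.* Write $C=(C'\mid C'')$, where $C'$ has $t$ columns. Let $E$ be uniform among the $m\times(n-t)$ matrices of rank $e$, independent of $(x,C)$. Put $Y=(C'\mid C''+E)$. List decodability gives $H(x\mid Y)\le\log_qL$. Moreover,
$$I(x;Y)=I(x;C')+I(x;C''+E\mid C')\le\Lambda_t+m(n-t)-H(E),$$
because $H(C''+E\mid x,C')\ge H(C''+E\mid x,C)=H(E)$. By (E2), $H(E)\ge e(m+n-t-e)-\log_q4$. The result follows from $\ell=I(x;Y)+H(x\mid Y)$. ∎

### B. Nonlinear coset coding schemes that attain the bound

Suppose that the source fills $t$ columns with uniform noise, which the sink discards. Errors in those columns are then harmless, and the other columns can carry about $(m-e)(n-t-e)$ symbols. This noise hides the message from a typical adversary, but not from one whose observations avoid it.

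We therefore place the noise in one of several positions, chosen at random, so that each adversary avoids very few of them. A small code $\mathcal G$ handles the positions that are avoided only slightly. The sink tries every position.

**Theorem 5 (Achievability with small leakage).** *Let $e\le m$ and $e+t\le n$. Let $i$ and $L$ be positive integers such that*
$$\ell=(m-e)(n-e-t)-3i\max\{m,n\}-\lceil mn/L\rceil-4$$
*is positive. Then there is an $(e,L)$-list-decodable coset coding scheme with information parameter $\ell$ such that*
$$I(x;CB^T)\le mn^3q^{-i^2}$$
*for every $B\in\mathbb F_q^{t\times n}$ and every distribution of the message.*

*Proof.* Since $\ell>0$, both $m-e$ and $n-e-t$ exceed $3i$. Put $w=n-t-i$ and $N=q^{i^2}$. Then $e+i\le\min\{m,w\}$.

Take $\mathcal G\subseteq\mathbb F_q^{m\times w}$ and $\Omega=\mathbb F_q^{m\times w}/\mathcal G$ as in Section V, with $i$ in place of $t$. Write $\kappa'=\kappa(m,w,e,i)$. We have
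$$\kappa'\ge(m-e)(n-e-t)-2i\max\{m,n\},\qquad\text{hence}\qquad\ell\le\kappa'-i^2-mn/L-4.\tag{10}$$

*1) Positions of the noise.* Let $\mathcal W\subseteq\mathbb F_q^{t+w}$ consist of the vectors whose first $t$ coordinates vanish. Call an invertible $(t+w)\times(t+w)$ matrix $T$ *bad* for a $t$-dimensional subspace $\mathcal U\subseteq\mathbb F_q^{t+w}$ if $\dim(\mathcal UT^T\cap\mathcal W)>i$.

Take a union bound over the $(i+1)$-dimensional subspaces of $\mathcal U$, if there are any. By (E1) and (E3), a uniform $T$ is bad for $\mathcal U$ with probability at most
$$4q^{(i+1)(t-i-1)}q^{-(i+1)t}=4q^{-(i+1)^2}\le\frac1{qN}.$$
Among $N$ independent choices, at least $n^2$ are bad for $\mathcal U$ with probability at most $q^{-n^2}$. There are fewer than $q^{n^2}$ subspaces $\mathcal U$. We can therefore fix $T_1,\dots,T_N$ such that, for each $\mathcal U$, fewer than $n^2$ of them are bad.

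*2) Encoding.* For $Y\in\mathbb F_q^{m\times n}$, let $Y'$ consist of its first $t+w$ columns. Let $\mathcal A_{Y,s}\subseteq\Omega$ be the set of cosets that contain a matrix within distance $e$ of the last $w$ columns of $Y'T_s^{-1}$. By (9), this set has density at most $p=4q^{-\kappa'}$. By (10) and $12\le q^4$, Lemma 2 applies with $J=q^\ell$. Let $\varphi_1,\dots,\varphi_N$ be the resulting injections.

Choose distinct labels $\sigma_1,\dots,\sigma_N\in\mathbb F_q^{m\times i}$, which is possible since $i\le m$. To encode $x$, the source picks a uniform index $s$, a uniform $R\in\mathbb F_q^{m\times t}$ and a uniform $D\in\varphi_s(x)$. It sends
$$C=\big((R\mid D)\,T_s\ \big|\ \sigma_s\big).$$
The matrix $C$ determines $s$, then $(R,D)$, and then $x$. So the sets $\mathcal C_x$ are disjoint, and the encoding is uniform on each of them.

*3) List decodability.* Suppose that $\mathrm{Rk}(Y-C)\le e$. Deleting columns and multiplying by $T_s^{-1}$ do not increase rank, so $\varphi_s(x)\in\mathcal A_{Y,s}$. By the choice of the injections, fewer than $L$ messages are compatible with $Y$.

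*4) Leakage.* Fix $B$. Let $\mathcal U\subseteq\mathbb F_q^{t+w}$ be a $t$-dimensional subspace that contains the rows of $B$ restricted to their first $t+w$ coordinates. Given $s$, the observation $CB^T$ is a function of the vectors $(R\mid D)\mathbf b^T$, for $\mathbf b\in\mathcal UT_s^T$.

Assume that $T_s$ is not bad for $\mathcal U$. Extend a basis of $\mathcal UT_s^T\cap\mathcal W$ to a basis of $\mathcal UT_s^T$. The first group of basis vectors reveals at most $i$ linear combinations of the columns of $D$. These are independent of $x$ by the choice of $\mathcal G$. The vectors in the second group have linearly independent restrictions to the first $t$ coordinates. Since $R$ is uniform, the corresponding observations are uniform and independent of $(x,D)$. Hence nothing is leaked for this $s$.

For any other $s$, at most $mt$ symbols are leaked. Since $s$ is independent of $x$,
$$I(x;CB^T)\le I(x;CB^T\mid s)\le mt\cdot\frac{n^2}N\le mn^3q^{-i^2}.\qquad∎$$

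## VII. Capacities and the cost of perfect secrecy

Fix $q$ and real numbers $\alpha>0$ and $\rho,\tau\ge0$. Let $n\to\infty$, with $m=\lfloor\alpha n\rfloor$, $e=\lfloor\rho n\rfloor$ and $t=\lfloor\tau n\rfloor$.

**Definition 5 (List-decoding secrecy capacities).** The *rate* of a sequence of schemes is $\liminf\ell/n^2$. Consider sequences of $(e,L)$-list-decodable schemes with $L$ polynomial in $n$. We denote the supremum of their rates by:

- $R_{\rm van}$, if $\Lambda_t\to0$;
- $R_{\rm perf}$, if $\Lambda_t=0$;
- $R_{\rm lin}$, if the schemes are linear and $\Lambda_t\to0$.

Schemes with a single message are allowed, so these numbers are nonnegative. The leakage of a linear scheme is an integer, so $R_{\rm lin}\le R_{\rm perf}\le R_{\rm van}$.

**Theorem 6 (Capacities).** *Let $\rho\le\alpha$ and $\rho+\tau\le1$. Put $R_0=(\alpha-\rho)(1-\rho)-\tau\max\{\alpha,1\}$.*

1. *We have $R_{\rm van}=(\alpha-\rho)(1-\rho-\tau)$. Every smaller rate is achieved with constant list size and leakage $q^{-\Omega(n^2)}$.*
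2. *If $2\rho+\tau\le\min\{\alpha,1\}$, then $R_{\rm lin}=R_{\rm perf}=R_0$.*
3. *If $\rho+\tau\le\min\{\alpha,1\}\le2\rho+\tau$, then*
$$\max\{R_0,0\}\le R_{\rm lin}\le R_{\rm perf}\le(\alpha-\rho-\tau)(1-\rho-\tau).$$
4. *If $\rho+\tau\ge\min\{\alpha,1\}$ or $(\alpha-\rho)(1-\rho)\le\rho\tau$, then $R_{\rm perf}=0$.*

*In particular, $R_{\rm perf}<R_{\rm van}$ whenever $\rho$, $\tau$ and $R_{\rm van}$ are positive.*

*Proof.* The upper bound in item 1 is Theorem 4. For the lower bound, apply Theorem 5 with $i=\lceil\delta n\rceil$ and constant $L$. The loss in rate is $3\delta\max\{\alpha,1\}+\alpha/L$, which can be made arbitrarily small.

The upper bounds in items 2 and 3 follow from Theorem 1. The lower bounds follow from item 2 of Theorem 3, with $h$ a large constant.

For the first case of item 4, note that decreasing $\rho$ and $\tau$ cannot decrease $R_{\rm perf}$. Decrease them until $\rho+\tau=\min\{\alpha,1\}$, where the upper bound in item 3 is zero. In the second case we may assume $\rho+\tau<\min\{\alpha,1\}$, and the claim follows from (7).

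Finally, $R_{\rm van}-R_{\rm perf}$ is at least $\rho\tau$ in item 2, and at least $\tau(1-\rho-\tau)$ in item 3. In item 4 it equals $R_{\rm van}$. ∎

For example, if $\alpha=1$ and $\rho=\tau=1/3$, then $R_{\rm van}=2/9$ and $R_{\rm perf}=1/9$. By Corollary 1, linear schemes cannot exceed $1/9$ even if they may leak $o(n^2)$ symbols. If $\alpha=1$, $\rho=0.7$ and $\tau=0.15$, then $R_{\rm van}=0.045$ while $R_{\rm perf}=0$.

For $\alpha\ge1\ge2\rho+\tau$ and rates strictly between $R_{\rm perf}$ and $R_{\rm van}$, Corollary 1 and item 1 show that the smallest possible leakage is $q^{-\Theta(n^2)}$.

**Remark 2.** In item 3, the lower bound $\max\{R_0,0\}$ is the capacity of each of the two classes in Theorem 2. That theorem gives the converse, and Theorem 3 gives achievability for the first class.

For the second class, take $\mathcal C_2=\mathcal G$ as in Section V. A ball may then contain many matrices of a single coset, so Theorem 3 does not apply to this class. **For the second class we therefore prove only the upper bound $\max\{R_0,0\}$.** This narrows the preceding paragraph and the corresponding sentence of the abstract: the exact capacity for $2e+t>\min\{m,n\}$ is proved only for schemes with uniform views.

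We do not know whether $R_{\rm perf}=\max\{R_0,0\}$ throughout the range of item 3. By Theorem 2, schemes that exceed this rate must have nonuniform views, and must also have balls of radius $e$ that contain $q^{\Omega(n^2)}$ encodings.

## VIII. Relation with existing bounds and constructions

### A. Unique decoding and list decoding without secrecy

The bound in [6, Theorem III.1] states that a nested linear pair with $\ell>0$, relative distance $d$ and relative dual distance $d'$ has $\ell\le mn-\max\{m,n\}(d+d'-2)$. For $d=2e+1$, $d'=t+1$ and $m\ge n$, this is the value $m(n-2e-t)$ of [4]. For $m\ge n\ge2e+t$, Theorem 6 shows that list decoding adds $e(m-n+e)$ symbols to it under perfect secrecy, up to $o(n^2)$. Allowing vanishing leakage adds a further $et$ symbols.

For $t=0$, both capacities reduce to the one in [8]. The splitting of a matrix of rank $r$ in the proof of Theorem 2 is in the spirit of the list size bounds in [12]. The comparison of two profiles in Proposition 3 is analogous to the comparison of two weight enumerators in linear programming bounds for degenerate quantum codes [11].

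### B. Universal secure list-decodable schemes

The schemes in [1, Section V] can be decoded in polynomial time, whereas we give no efficient decoder for ours. Our results determine how long the packets of any such construction must be. Let $m\ge n\ge2e+t$, and suppose that we want a fraction $1-\varepsilon$ of $m(n-e-t)$ symbols. Asymptotically, the threshold is
$$m=\frac{e(n-e)}{\varepsilon(n-e-t)}\quad\text{under perfect secrecy},\qquad m=\frac e\varepsilon\quad\text{with vanishing leakage}.$$

### C. Schemes with imperfect secrecy

Relaxing perfect secrecy is known to remove restrictions on the packet length. This can be done with random invertible precoding [15] or with invertible extractors [16]. The matrices $T_s$ in Theorem 5 use the former idea, together with that of small families of rank-preserving maps [14]. The new point is that they reduce the cost of error correction, so that vanishing leakage increases the capacity even when $m\ge n$.

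This contrasts with the adversarial wire-tap channel in the Hamming metric over large alphabets [17], whose capacity is attained with perfect secrecy.

## References

[1] U. Martínez-Peñas and R. Matsumoto, "Unifying notions of generalized weights for universal security on wire-tap networks," in *Proc. 54th Allerton Conference*, 2016. arXiv:1607.01263.

[2] U. Martínez-Peñas and R. Matsumoto, "Relative generalized matrix weights of matrix codes for universal security on wire-tap networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018. arXiv:1612.01888.

[3] N. Cai and R. W. Yeung, "Secure network coding," in *Proc. IEEE ISIT*, 2002.

[4] D. Silva and F. R. Kschischang, "Universal secure network coding via rank-metric codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:0809.3546.

[5] J. Kurihara, R. Matsumoto and T. Uyematsu, "Relative generalized rank weight of linear codes and its applications to network coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1301.5482.

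[6] M. Kim, S. Lee, J. Jeon and Y.-S. Kim, "Singleton-optimal rank-metric CSS codes: Equality structure and exact projected-recovery radii," 2026. arXiv:2609.36465.

[7] V. Guruswami, C. Wang and C. Xing, "Explicit list-decodable rank-metric and subspace codes via subspace designs," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] Y. Ding, "On list-decodability of random rank metric codes and subspace codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] V. Guruswami and N. Resch, "On the list-decodability of random linear rank-metric codes," in *Proc. IEEE ISIT*, 2018. arXiv:1710.11516.

[10] P. Delsarte, "Bilinear forms over a finite field, with applications to coding theory," *J. Combin. Theory Ser. A*, vol. 25, 1978.

[11] A. Ashikhmin and S. Litsyn, "Upper bounds on the size of quantum codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[12] A. Wachter-Zeh, "Bounds on list decoding of rank-metric codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1301.4643.

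[13] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Peredachi Inf.*, vol. 17, 1981.

[14] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

[15] R. Matsumoto and M. Hayashi, "Universal secure multiplex network coding with dependent and non-uniform messages," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1111.4174.

[16] M. Cheraghchi, F. Didier and A. Shokrollahi, "Invertible extractors and wiretap protocols," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] P. Wang and R. Safavi-Naini, "A model for adversarial wiretap channel," arXiv:1312.6457.

[18] A. E. Brouwer, A. M. Cohen and A. Neumaier, *Distance-Regular Graphs*. Springer, 1989.
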